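# A Sharp Sample Threshold for Black-Box Structured Sparse Phase Retrieval from Noisy Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based phase retrieval algorithms reach a structured sparsity model through a projection subroutine. If the model has $e^K$ supports of size $s\le K$, then $O(K)$ Gaussian measurements suffice once a good initial guess is supplied. We determine what happens without that guess. We consider unit-norm signals in $\mathbb R^n$, magnitude or quadratic measurements with any fixed positive level of Gaussian noise, $\log^2n\le s\le n^{1/3}$, and $20s\le K=o(s\log n)$. For algorithms that see the model only through projections, the worst-case number of projections needed with $m$ samples is $\exp(\Theta(K/\log(m/K)))$ when $CK\le m\le(1-\eta)m_*$. One projection suffices when $m\ge(1+\eta)m_*$. Here $\eta>0$ is fixed, $m_*=s\log(n/s)/I$, and $I$ is the mutual information of one measurement. The same $m_*$ is the threshold for weak recovery of unstructured sparse signals, so polynomially many projections save no samples to first order. The lower bound is unconditional and allows unlimited computation.

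## 1 Introduction

**Motivation:** Let $x^*\in\mathbb R^n$ be a unit vector whose support is contained in a member of a family $\mathbb M$ of sets of size at most $s$. We observe a matrix $A\in\mathbb R^{m\times n}$ with independent standard Gaussian rows $a_l$, together with
$$y_l=|\langle a_l,x^*\rangle|^p+\sigma w_l,\qquad l\in[m].\tag{1}$$
Here $p\in\{1,2\}$ and the $w_l$ are independent standard normals.

Jagatap and Hegde [1] treat the noiseless problem with Model-based CoPRAM. Started near $\pm x^*$, it converges linearly from $O(s+\log|\mathbb M_{4s}|)$ samples, where $\mathbb M_{4s}$ is the model at sparsity $4s$. (Their Theorem 3.1 is printed without the logarithm, which their union bound supplies.) For models with $e^{O(s)}$ supports, this replaces $s\log(n/s)$ by $s$, as in linear model-based compressive sensing [2].

Their algorithm is *generic*: the model enters only through projections. They also propose a generic initializer, which projects the vector of signal marginals onto the model, and they leave its analysis open. We ask whether any generic initializer can keep the saving.

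Earlier results do not settle this question.

- For plain sparsity, marginal-based initialization uses $O(s^2\log n)$ samples [3], and exhaustive spectral initialization uses $O(s\log n)$ [4].
- Mutual-information limits for sparse phase retrieval appear in [5]. Counting arguments of this kind cannot give more than order $s+\log|\mathbb M|$ once the model is available, since that many samples suffice.
- Low-degree lower bounds [6] give evidence of computational hardness for plain sparsity.
- The closest work is by Wang, Lou and Pananjady [7], on structured PCA. They prove local convergence with a projection oracle and give evidence of hardness for path and tree models, using reductions and semidefinite relaxations.

We know of no earlier unconditional lower bound for phase retrieval with a projection oracle onto a sparsity model.

**Our contributions:** Fix $\sigma>0$, and let $I$ and $m_*$ be as in (2) below. Assume $\log^2n\le s\le n^{1/3}$, and consider models with at most $e^K$ supports, where $20s\le K=o(s\log n)$.

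1. For $3K\le m\le(1-\eta)m_*$, every generic algorithm needs $\exp(\Omega(K/\log(m/K)))$ projections on a random model, even to reach constant correlation with $x^*$.
2. For $m\ge CK$, this number of projections suffices on every model, up to the constant in the exponent.
3. For $m\ge(1+\eta)m_*$, one projection suffices, with unrestricted computation.

With a warm start, or with the missing signs, one projection and $O(K)$ samples suffice. When $K=\Theta(s)$, removing the warm start therefore costs a generic algorithm with polynomially many calls the entire factor $\log(n/s)$ that structure had saved.

**Techniques:** We surround the true support with random decoy supports. A projection can expose the true support only if the query ranks its coordinates unusually highly. The main work is to show that no short list of rankings computed from $(A,y)$ does so. The rankings may depend on all of $A$, so we need large-deviation bounds conditional on the data. We obtain them by comparing the posterior with a process that selects one column at a time, and showing that the state of this process is subgaussian in every direction.

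The hidden-solution argument is in the tradition of oracle lower bounds such as [8]. The first comparison is a form of soft covering [9]. Column-by-column selection is inspired by successive encoding for sparse regression codes [10]. The upper bounds build on the projected linear estimator of [11].

## 2 Background

### 2.1 Models and generic algorithms

A *call* to the model consists of a vector $v\in\mathbb R^n$ and an integer $r\le4$. It returns the union $U$ of at most $r$ members of $\mathbb M$ that maximizes $\|v_U\|_2$. Ties are broken by maximizing $\sum_{j\in U}2^{-j}$. For $r=1$ we write $P_{\mathbb M}(v)=v_U$.

A *generic algorithm* receives $(A,y)$ and all numerical parameters, makes adaptive calls, and outputs a unit vector $\hat x$. It may use randomness and unlimited computation. Model-based CoPRAM with its initializer is generic, because Model-based CoSaMP [2] projects only onto the model and its pairwise unions. We write $\operatorname{dist}(x,x')=\min_\pm\|x\pm x'\|_2$.

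### 2.2 Magnitude channels

A *magnitude channel* produces each $y_l$ from $|\langle a_l,x^*\rangle|$ by a fixed rule with independent randomness. If $y$ is its output on input $z\sim N(0,1)$, set
$$I=I(z;y),\qquad m_*=\frac{s\log(n/s)}{I}.\tag{2}$$
We assume $0<I<\infty$. This covers (1) for every $\sigma>0$. It also covers noiseless magnitudes quantized nontrivially to a fixed number of bits.

Some assumption of this kind is necessary. With exact data, $2s$ generic magnitudes determine an $s$-sparse signal [12], and no call is needed.

Throughout, logarithms are natural, $n\to\infty$, and
$$\log^2n\le s\le n^{1/3}.\tag{3}$$
"With high probability" means with probability $1-o(1)$.

### 2.3 The random instance

Let $B=\lfloor n/s\rfloor\ge s^2$. Fix $s$ disjoint blocks of $B$ coordinates, indexed by $(i,j)\in[s]\times[B]$. An element of $[B]^s$ specifies a support with one coordinate in each block.

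Let $\mathbb M$ consist of $\lfloor e^K\rfloor$ independent uniform elements of $[B]^s$. Call the first one $X$ and the others *decoys*. The signal $x^*$ equals $s^{-1/2}$ at the coordinates $(i,X_i)$ and zero elsewhere.

## 3 Main results

### 3.1 Lower bound for generic algorithms

**Theorem 3.1.** *Fix a magnitude channel with $0<I<\infty$, and fix $\eta,\delta\in(0,1)$. There is $c>0$ such that the following holds. Assume (3), $K\ge20s$ and $3K\le m\le(1-\eta)m_*$. On the random instance, any generic algorithm making at most*
$$\exp\left(\frac{cK}{\log(m/K)}\right)$$
*calls has $|\langle\hat x,x^*\rangle|<\delta$ with high probability.*

**Proof sketch:** A *ranking* $\pi$ consists of a permutation $\pi_i$ of $[B]$ for each block. Its *score* is
$$\operatorname{sc}(\pi)=\frac14\sum_{i=1}^s\log\frac{B}{\pi_i(X_i)}.$$
A query induces a ranking by sorting each block in decreasing magnitude. Unless the score exceeds $K/10$, some decoy does at least as well as $X$ in every block, and deleting $X$ from the model does not change the answer. An output correlated with $x^*$ also has a large score. The next lemma excludes both events.

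**Lemma 3.2.** *Under the assumptions of Theorem 3.1, there are $c_0,C_0>0$, depending only on the channel and $\eta$, with the following property. Fix $c_1\in(0,c_0]$ and put*
$$k=\left\lfloor\frac{c_1K}{\log(m/K)}\right\rfloor,\qquad h=4\log(m/k)+24.$$
*Consider any rule that computes at most $e^k$ rankings from $(A,y)$ and independent randomness. With high probability, uniformly over the rule, all their scores are at most $s+C_0hk$.*

### 3.2 Matching algorithms

**Theorem 3.3.** *Fix $p\in\{1,2\}$ and $\sigma>0$ in (1), and fix $\eta,\delta,r_0\in(0,1)$. There is $C$ such that the following holds. Assume (3), $K\ge s$, $|\mathbb M|\le e^K$ and $CK\le m\le n$. For every unit signal in the model, a generic algorithm achieves $\operatorname{dist}(\hat x,x^*)\le\delta$ with high probability, using:*

*(a) one call, if it is also given the signs of $Ax^*$, or a unit vector $x^0$ independent of the measurements with $|\langle x^0,x^*\rangle|\ge r_0$;*

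*(b) at most $\exp(CK/\log(m/K))$ calls, with no extra input;*

*(c) one call, with no extra input, if $m\ge(1+\eta)m_*+CK$.*

**Proof sketch:** For (b), select about $K/\log(m/K)$ unusually large measurements. Once its sign is known, each is worth about $\log(m/K)$ ordinary linear measurements. We try every sign pattern, project each resulting linear estimate, and validate on fresh data. For (c), least squares over a net of all sparse vectors supplies the warm start needed in (a).

**Corollary 3.4.** *Consider (1) with fixed $\sigma>0$ and fixed accuracy $\delta\in(0,1)$. Assume (3) and $20s\le K=o(s\log n)$. Over models with at most $e^K$ supports, the worst-case number of calls needed for recovery with high probability is*
$$\exp\big(\Theta(K/\log(m/K))\big)\qquad\text{for } CK\le m\le(1-\eta)m_*,$$
*and is at most one for $m\ge(1+\eta)m_*$. In particular, generic algorithms with polynomially many calls have sample threshold $(1+o(1))m_*$.*

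This follows from the two theorems, since below the threshold $K/\log(m/K)\ge cs/\log\log n\gg\log n$.

The first stage of (c) reaches constant correlation for every $s$-sparse unit signal and makes no call. Together with Theorem 3.1, this shows that $m_*$ is also the weak-recovery threshold when there is no model. Full proofs are in Appendix A.

## 4 Conclusions

In the regime of Corollary 3.4, no initializer built from polynomially many model projections can make Model-based CoPRAM sample-optimal on all models. Below the unstructured threshold, guessing the signs of large measurements is optimal up to the constant in the exponent.

The lower bound does not constrain algorithms tailored to one explicit model, such as rooted trees. It also leaves open the range $s>n^{1/3}$ and the exact constant in the exponent.

## A Appendix

In A.1–A.3, the constants $c,C$ depend only on the channel and $\eta$, and not on $c_1$. Since $m/K=O(\log n)$, we have $k=\Omega(s/\log\log n)$ for each fixed $c_1$. Hence, for large $n$ and every fixed $a>0$,
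$$m\le\frac{s\log B}{I},\qquad k\le c_1m,\qquad sB^{-a}+\frac ms=o(k),\qquad \frac m{s^2}=o(1).\tag{4}$$

### A.1 Proof of Theorem 3.1 from Lemma 3.2

We have $hk\le c_1(32+4\log(2/c_1))K$. Choose $c_1\le c_0$ so small that
$$C_0hk\le\min(1,\delta^2I)\,K/100.\tag{5}$$

With high probability, the decoys meet every box $J_1\times\dots\times J_s\subseteq[B]^s$ of density at least $e^{-K/2}$. Indeed, there are at most $2^n$ boxes, and each such box is missed with probability at most $\exp(-e^{K/2}/2)$.

Run the algorithm on $(A,y)$, answering its calls from the decoys alone and allowing at most $e^{k/2}$ calls. The decoys are independent of $(X,A,y)$. So Lemma 3.2 applies to the rankings induced by the queries and by the output. Assume its conclusion and the box property. All these scores are then at most $s+K/100\le0.06K$.

*The true oracle gives the same answers.* Consider a query $(v,r)$. For sufficiently small $\epsilon>0$, the weights $\omega_j=v_j^2+\epsilon2^{-j}$ implement the tie-breaking rule and give distinct sets distinct totals. Let $\pi$ rank each block by decreasing weight.

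Suppose the true answer is $X\cup V$, where $V$ is a union of at most $r-1\le3$ decoys. If $(i,X_i)\in V$, put $J_i=[B]$. Otherwise, let $J_i$ consist of the coordinates in block $i$ that lie outside $V$ and weigh at least as much as $(i,X_i)$. In both cases,
$$|J_i|\ge\max(1,\pi_i(X_i)-3)\ge\pi_i(X_i)/4.$$
The box therefore has density at least
$$4^{-s}e^{-4\operatorname{sc}(\pi)}\ge e^{-0.07K-0.24K}\ge e^{-K/2},$$
so it contains a decoy $D$. The set $D\cup V$ weighs at least as much as $X\cup V$, and thus equals it. The two oracles agree on this query. By induction, the two runs coincide.

*The output is uncorrelated.* Let $\pi$ rank by $|\hat x|$, and let $n_i$ be the norm of $\hat x$ on block $i$. Then $|\hat x_{(i,X_i)}|\le n_i/\sqrt{\pi_i(X_i)}$. By Cauchy–Schwarz,
$$\langle\hat x,x^*\rangle^2\le\frac1s\sum_i\frac1{\pi_i(X_i)}.$$
If the left side is at least $\delta^2$, then $\pi_i(X_i)\le2/\delta^2$ in at least $\delta^2s/2$ blocks. This gives $\operatorname{sc}(\pi)\ge(\delta^2s/8)\log(\delta^2B/2)$. But (4) and (5) bound the score by $s+\delta^2s\log B/100$, a contradiction for large $n$. ∎

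### A.2 A lemma on subgaussian mixtures

**Lemma A.1.** *Let $\nu$ be a finitely supported probability measure on $\{\|u\|\le R\}$. Suppose that $\mathbb E_\nu e^{\langle e,u\rangle}\le\exp(a+b\|e\|^2)$ for every vector $e$, where $b>0$. Then for $\beta>0$,*
$$0\le F(\beta):=\log\mathbb E_{\nu\otimes\nu}e^{\beta\langle u,u'\rangle}\le4b\beta(a+2\beta R^2).$$

*Proof.* Nonnegativity follows from Jensen's inequality. For any $\nu'\ll\nu$, the variational formula for relative entropy, applied with $e=\mathbb E_{\nu'}u/(2b)$, gives
$$\|\mathbb E_{\nu'}u\|^2\le4b\big(a+\mathrm{KL}(\nu'\|\nu)\big).\tag{6}$$
Let $\lambda$ be the probability measure proportional to $e^{\beta\langle u,u'\rangle}\nu\otimes\nu$. Since $F$ is convex and $F(0)=0$, we have $F(\beta)\le\beta\,\mathbb E_\lambda\langle u,u'\rangle$.

We use a Hubbard–Stratonovich variable. Draw $(u,u')\sim\lambda$ and set $\zeta=\sqrt\beta(u+u')+g$, with $g$ an independent standard Gaussian vector. The cross term $\langle u,u'\rangle$ cancels in the joint density. So, given $\zeta$, the vectors $u,u'$ are independent with a common law $\nu_\zeta$. Moreover,
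$$2\,\mathbb E\,\mathrm{KL}(\nu_\zeta\|\nu)=\mathrm{KL}(\lambda\|\nu\otimes\nu)+I((u,u');\zeta)\le\beta R^2+2\beta R^2.$$
The first bound uses $F\ge0$. The second uses $I((u,u');\zeta)\le\frac\beta2\mathbb E\|u+u'\|^2$. Finally $\mathbb E_\lambda\langle u,u'\rangle=\mathbb E\|\mathbb E_{\nu_\zeta}u\|^2$, and (6) finishes the proof. ∎

### A.3 Proof of Lemma 3.2

Let $A_{ij}\in\mathbb R^m$ be the column indexed by $(i,j)$, and let $b_i=A_{i,X_i}$. Put $\varepsilon=\min(1,I/100)$. Choose a constant $H\ge1$, and then an integer $q$, such that for $z\sim N(0,1)$,
$$8\,\mathbb E[z^2;|z|>H]+16(2H^2+1)^2/q\le\varepsilon/2,\qquad 2/q\le\eta/8.\tag{7}$$

Split the blocks into $q$ groups of size at most $2s/q$. It suffices to show that, with high probability, a group of size $d$ contributes at most $d+Chk$ to every score on the list. By symmetry, take the group $T=[d]$.

**Step 1: Replacing the other groups by Gaussian noise.** Let $P$ be the true law. Let $P_1$ be the law under which the channel input is
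$$t=s^{-1/2}\sum_{i\le d}b_i+\sqrt{1-d/s}\;g,$$
with $g\sim N(0,\mathrm{Id}_m)$ independent of $(X,A)$. We claim that, uniformly over events $E$ determined by $(X_T,A,y)$,
$$P(E)\le e^{3k}P_1(E)+o(1).\tag{8}$$

Take densities of $y$ relative to its marginal law. For $T\subseteq U\subseteq[s]$, let $f_U$ be the conditional density of $y$ given $(b_i)_{i\in U}$, and write $j=|U\setminus T|$. The conditional density of $y$ given $(X_T,A)$ is $f_T$ under $P_1$. Under $P$, it is the average $\bar f$ of the channel densities over all $X'$ with $X'_T=X_T$.

At most a fraction $B^{-j}$ of these $X'$ agree with $X$ exactly on $U$. Integrating out the unselected columns gives
$$\mathbb E_P[\bar f\mid X,b_1,\dots,b_s,y]\le\sum_UB^{-j}f_U.$$
We will show that, with high $P$-probability,
$$f_U/f_T\le e^kB^{(1-\eta/4)j}\quad\text{for all }U.\tag{9}$$
On this event the sum is at most $e^k(1+B^{-\eta/4})^sf_T\le e^{2k}f_T$. Markov's inequality then gives $P(\bar f>e^{3k}f_T)=o(1)$, which implies (8).

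To prove (9), put $r=j/(s-d)$, and suppose first that $r\le1-\eta/4$. The ratio $f_U/f_T$ is a product of $m$ independent one-measurement likelihood ratios. Each satisfies two bounds.

- Its relative entropy is at most $rI$. Indeed, for one measurement, independence and exchangeability make $I(b_i;y\mid b_1,\dots,b_{i-1})$ nondecreasing in $i$, and these terms sum to $I$.
- Its $\chi^2$-divergence is at most $r/(1-r)\le4r/\eta$. This follows from data processing, since $r/(1-r)$ is the value when the Gaussian channel input itself is observed.

For $x\ge0$ and $\lambda\in[0,1]$,
$$x^{1+\lambda}\le x+\lambda x\log x+\lambda^2(x-1)^2.$$
For $x\ge1$, this follows from $x^\lambda-1-\lambda\log x\le\lambda^2(x-1-\log x)\le\lambda^2(x-1)^2/x$. For $x<1$, use Taylor's bound and $x\log^2x\le(x-1)^2$.

Taking $\lambda=\min(1,\eta^2I/16)$ and using $d/s\le\eta/8$, we get
$$\mathbb E_P(f_U/f_T)^\lambda\le e^{\lambda mrI(1+\eta/4)}\le B^{\lambda(1-\eta/2)j}.$$
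By Markov's inequality and a union bound, (9) fails for some such $U$ with probability at most $e^{-\lambda k}(1+B^{-\lambda\eta/4})^s=o(1)$.

Now suppose $r>1-\eta/4$. Both $f_U/f_{[s]}$ and $1/f_T$ have $P$-expectation at most one. So with high probability $f_T\ge e^{-s}$, and $f_U\le e^sf_{[s]}$ for all $U$. The law of large numbers gives $\log f_{[s]}\le m(I+o(1))$ with high probability. Hence
$$\log(f_U/f_T)\le(1-\eta+o(1))s\log B.$$
Since $(1-\eta/4)j\ge(1-5\eta/8)s$, this proves (9).

Under $P_1$, the other columns and the channel randomness are independent of $(A_T,X_T,t)$. After conditioning on them and on the rule's own randomness, we may assume that the rankings are deterministic functions of the *data* $(A_T,|t|)$. By (8), it remains to prove the group bound with $P_1$-failure probability $O(e^{-4k})$.

**Step 2: Selecting columns one at a time.** Work under $P_1$. For $0\le i\le d$, define
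$$z_i=s^{-1/2}\sum_{i'\le i}b_{i'},\qquad \tau_i=1-i/s\ge\tfrac12,\qquad u_i=(t-z_i)/\tau_i.$$
Given $t,b_1,\dots,b_{i-1}$, the law of $b_i$ is
$$N\big(u_{i-1}/\sqrt s,\ (1-\rho_i)\mathrm{Id}\big),\qquad \rho_i=1/(s\tau_{i-1}).\tag{10}$$
It follows that $(u_i)$ is a martingale.

We reveal the signs of the large entries of $t$ only. Put $t^\sharp=t\,\mathbf 1\{|t|>H\}$ coordinatewise, and let $\mathcal F_i$ be generated by $|t|,t^\sharp,b_1,\dots,b_i$. Then $v_i=\mathbb E[u_i\mid\mathcal F_i]$ is a martingale with $v_0=t^\sharp$. Coordinatewise,
$$\tau_iv_i=t^\sharp+\mathbf 1\{|t|\le H\}\,|t|\tanh(|t|z_i/\tau_i)-z_i.\tag{11}$$
Given $\mathcal F_i$, the coordinates of $u_i-v_i$ are independent and centered, and each lies in an interval of length $4H$. Thus
$$\|u_i-v_i\|^2\le Cm,\qquad \mathbb E[e^{\langle e,u_i-v_i\rangle}\mid\mathcal F_i]\le e^{C\|e\|^2}.\tag{12}$$

Let $\Delta_i=v_i-v_{i-1}$. Given $\mathcal F_{i-1}$, its coordinates are independent and centered. By (11), each is a $C/\sqrt s$-Lipschitz function of the corresponding coordinate of $b_i$. By (10), that coordinate is a Gaussian of variance at most one plus a variable confined to an interval of length at most one. Symmetrization gives
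$$\mathbb E[e^{\langle e,\Delta_i\rangle}\mid\mathcal F_{i-1}]\le e^{C\|e\|^2/s}.\tag{13}$$

Let $\gamma$ be standard Gaussian measure on $\mathbb R^m$, and let $\ell_i$ be the density of $b_i$ given $\mathcal F_{i-1}$, relative to $\gamma$. These conditional laws are explicit, so they are defined for every value of the conditioning variables.

For the Gaussian laws $N(\alpha,(1-\rho)\mathrm{Id})$ and $N(\alpha',(1-\rho)\mathrm{Id})$, the product of the densities relative to $\gamma$ has $\gamma$-integral
$$(1-\rho^2)^{-m/2}\exp\frac{2\langle\alpha,\alpha'\rangle-\rho(\|\alpha\|^2+\|\alpha'\|^2)}{2(1-\rho^2)}.$$
Since $m\rho_i^2=o(1)$, any two values of the conditioning variables satisfy
$$\int\ell_i\ell_i'\,d\gamma\le2\,\mathbb Ee^{\beta_i\langle u,u'\rangle},\qquad\beta_i=\frac1{s(1-\rho_i^2)}\le\frac2s.\tag{14}$$
Here $u,u'$ are drawn independently from the two conditional laws of $u_{i-1}$.

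**Step 3: Truncation.** Set $\Lambda=B^{1/15}$. If $c_0$ is small enough, each of the following events fails with $P_1$-probability at most $e^{-4k}$.

(G1) *For all $i<d$, $\|v_i\|^2\le\varepsilon m$.* The coordinates of $v_i$ are i.i.d. They are subgaussian by Jensen's inequality, and have second moment at most $\varepsilon/2$ by (7) and (11). Bernstein's inequality bounds the failure probability by $de^{-cm}$.

(G2) *For all $e$, $\sum_i\langle e,\Delta_i\rangle^2\le C(m/s)\|e\|^2$.* For unit vectors $e\in\mathbb R^m$ and $\alpha\in\mathbb R^d$, (13) shows that $\sum_i\alpha_i\langle e,\Delta_i\rangle$ is subgaussian with variance proxy $C/s$. Take a union bound over $1/4$-nets of the two spheres, which give at most $9^{m+d}$ pairs.

(G3) *The $k$ largest values of $t_l^2$ sum to at most $kh$.* The failure probability is at most $\binom mk2^{k/2}e^{-kh/4}\le e^{-4k}$.

(G4) *Either (G1) fails or $\prod_i\max(1,\ell_i(b_i)/\Lambda)\le e^{5k}$.* When $\|v_{i-1}\|^2\le\varepsilon m$, apply (12) twice in (14) to obtain
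$$\int\ell_i^2\,d\gamma\le2\exp\big(\beta_i\|v_{i-1}\|^2+C\beta_i^2m\big)\le3B^{1/50}.$$
The $i$th factor then has conditional mean at most $1+B^{-1/30}$. So the product, restricted to (G1), has mean at most $e^{o(k)}$, and Markov's inequality applies.

Let $P_0$ make $A_T$, $X_T$ and $t$ independent, with their original marginals. The $P_1$-law of $(A_T,X_T,|t|,t^\sharp)$ has density $\prod_i\ell_i(b_i)$ relative to its $P_0$-law. Define
$$\tilde\ell_i=\min(\ell_i,\Lambda)\,\mathbf 1\{\|v_{i-1}\|^2\le\varepsilon m\}.$$
For fixed data, define a finite measure on pairs $(t^\sharp,X_T)$ by
$$\mu(t^\sharp,X_T)=P_0(t^\sharp,X_T\mid\text{data})\ \mathbf 1_{\mathrm{(G2)}}\prod_{i\le d}\tilde\ell_i(b_i).$$
In the first factor, the signs of $t^\sharp$ and the indices $X_i$ are independent and uniform. For every event $E$ determined by these pairs and the data,
$$P_1(E)\le4e^{-4k}+e^{5k}\,\mathbb E_0[\mathbf 1_{\mathrm{(G3)}}\,\mu(E)].\tag{15}$$

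**Step 4: Each block approximates Gaussian averages.** A *history* at step $i$ is a choice of the signs of $t^\sharp$ and of $X_1,\dots,X_{i-1}$. There are at most $2^mB^s$ histories. Let $\mathcal N$ be a $(1/m)$-net of the radius-$m$ ball in $\mathbb R^m$, containing zero and of size $e^{O(m\log m)}$.

For all histories and all $e\in\mathcal N$, consider the functions
$$\phi(b)=\tilde\ell_i(b)\,\tilde\ell_i'(b)\qquad\text{and}\qquad\phi(b)=\tilde\ell_i(b)\min\big(e^{\langle e,\Delta_i(b)\rangle},\Lambda\big).$$
The first uses two histories. In the second, $\Delta_i$ is viewed as a function of $b_i=b$.

Over all $i$ there are $\exp(O(\sqrt B\log^2B))$ such functions, with values in $[0,\Lambda^2]$. They depend only on $|t|$ and earlier blocks, so under $P_0$ they are independent of block $i$. By Hoeffding's inequality, each violates
$$\frac1B\sum_j\phi(A_{ij})\le\int\phi\,d\gamma+B^{-1/15}\tag{16}$$
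with probability at most $\exp(-2B^{3/5})$. Thus (16) holds for all of them, except with $P_0$-probability $\exp(-B^{3/5})$.

The mass of $\mu$ is at most $\Lambda^s$, so the exceptional data contribute at most $e^{-4k}$ to (15). From now on, fix data satisfying (16) and (G3).

**Step 5: The state is subgaussian given the data.** We show that for every $i<d$ and $e\in\mathbb R^m$,
$$\int e^{\langle e,v_i\rangle}d\mu\le\exp(3k+Ch\|e\|^2).\tag{17}$$
First take $e\in\mathcal N$, and write $v_i=t^\sharp+\sum_{i'\le i}\Delta_{i'}$. Apply
$$x\le\min(x,\log\Lambda)+\frac{x^2}{4\log\Lambda}$$
to each $x=\langle e,\Delta_{i'}\rangle$. By (G2) and (4), the quadratic terms sum to at most $C\|e\|^2$.

Now drop the indicator of (G2), and average over $X_d,\dots,X_1$ in that order. By (13) and (16), each average contributes a factor of at most $\exp(C\|e\|^2/s+B^{-1/15})$. For steps after $i$, use (16) with $e=0$.

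It remains to average over the signs. By (G3), the $k$ largest entries of $|t|$ have norm at most $\sqrt{kh}$, and every other entry is at most $\sqrt h$. The signs therefore contribute at most
$$\prod_l\cosh(e_lt_l)\le\exp\big(\|e\|\sqrt{kh}+h\|e\|^2/2\big)\le\exp(k+h\|e\|^2).$$
This proves (17) on $\mathcal N$, with $2k$ in place of $3k$.

On the support of $\mu$ we have $\|v_i\|\le\sqrt m$. Approximation by the net extends the bound to $\|e\|\le m$. For $\|e\|>m$, use $\langle e,v_i\rangle\le\|e\|^2$ and the bound at $e=0$.

**Step 6: Bounding the score.** Fix a ranking $\pi$, which may depend arbitrarily on the data. Put $g_i(j)=(B/\pi_i(j))^{1/4}$, so that $B^{-1}\sum_jg_i(j)^2\le2$. Let
$$E=\Big\{\sum_{i\le d}\log g_i(X_i)\ge L\Big\}.$$
Suppose $\mu(E)\ge e^{-10k}$, and let $\nu$ be $\mu$ conditioned on $E$. We show that $L\le d+Chk$.

The quantity $G_i=B^{-1}\sum_jg_i(j)\tilde\ell_i(A_{ij})$ is a function of the history at step $i$, and it is positive on the support of $\mu$. Averaging backwards gives $\int\prod_i\big(g_i(X_i)/G_i\big)\,d\mu\le1$. Two applications of Jensen's inequality yield
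$$L\le10k+\sum_{i\le d}\log\mathbb E_\nu G_i.\tag{18}$$

Let $\nu_i$ be the law obtained by drawing a history from $\nu$ and then drawing $u_{i-1}$ from its conditional law given $\mathcal F_{i-1}$. It is finitely supported on $\{\|u\|^2\le Cm\}$. By (12) and (17),
$$\mathbb E_{\nu_i}e^{\langle e,u\rangle}\le\exp(13k+Ch\|e\|^2).$$
Apply Cauchy–Schwarz, then (16) and (14), then Lemma A.1:
$$(\mathbb E_\nu G_i)^2\le2\,\mathbb E_{\nu\otimes\nu}\frac1B\sum_j\tilde\ell_i(A_{ij})\tilde\ell_i'(A_{ij})\le6\,\mathbb E_{\nu_i\otimes\nu_i}e^{\beta_i\langle u,u'\rangle}\le6\exp\Big(\frac{Ch}{s}\Big(k+\frac ms\Big)\Big).$$
Since $\frac12\log6<1$ and $m/s\le k$, (18) gives $L\le d+Chk$.

After enlarging $C$, each ranking therefore exceeds $d+Chk$ on a set of $\mu$-mass less than $e^{-10k}$. A union bound over the $e^k$ rankings, inserted in (15), gives $P_1$-failure probability $O(e^{-4k})$. Apply (8) and sum over the $q$ groups. ∎

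### A.4 Proof of Theorem 3.3

Constants may now depend on $p,\sigma,\eta,\delta,r_0$. We use two tools.

First, if $x'$ lies in the model, optimality of the projection gives
$$\|P_{\mathbb M}(x'+e)-x'\|\le2\max_{S,S'\in\mathbb M}\|e_{S\cup S'}\|.\tag{19}$$
If $e$ is centered Gaussian with covariance at most $\mathrm{Id}$, the right side is $O(\sqrt K)$ with high probability.

Second, let $\psi(y)=\mathbf 1\{y>1\}-\mathbb P(y>1)$. From $m'$ samples, form
$$\Psi=\frac1{m'}\sum_l\psi(y_l)a_la_l^\top.$$
Then $\mathbb E\Psi=\kappa x^*x^{*\top}$, where $\kappa=\operatorname{Cov}(\psi(y),z^2)$. We have $\kappa>0$ because $\mathbb P(y>1\mid z)$ increases strictly with $|z|$. For fixed unit vectors $u,v$ and $\epsilon\le1$, Bernstein's inequality gives
$$\mathbb P\big(|v^\top(\Psi-\mathbb E\Psi)u|>\epsilon\big)\le2e^{-c\epsilon^2m'}.\tag{20}$$

**Part (a).** Write $z_l=\langle a_l,x^*\rangle$. Let $J$ be any index set determined by $(z_l,w_l)_l$. Conditionally on these variables,
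$$\frac1{|J|}\sum_{l\in J}\operatorname{sign}(z_l)a_l=\Big(\frac1{|J|}\sum_{l\in J}|z_l|\Big)x^*+\frac g{\sqrt{|J|}},\qquad g\sim N(0,\mathrm{Id}-x^*x^{*\top}).\tag{21}$$
If the signs are given, take $J=[m]$, project and normalize. By (19), the error is $O(\sqrt{K/m})$.

If $x^0$ is given, normalize $P_{\mathbb M}(\Psi x^0)$. The mean of $\Psi x^0$ is $\kappa\langle x^0,x^*\rangle x^*$. Apply (20) on $1/2$-nets of the unit spheres of all sets $S\cup S'$, which together have $e^{O(K)}$ points. For $m\ge CK$, (19) gives the required accuracy.

**Part (b).** Let $\bar\Phi$ be the standard normal tail. For $R\ge1$, set $y_0=(2R)^p+5\sigma^2R$. Then
$$\mathbb P(y\ge y_0,\ |z|\ge2R)\ge e^{-4R^2}\bar\Phi(5\sigma R),$$
$$\mathbb P(y\ge y_0,\ |z|\le R)\le\bar\Phi(5\sigma R+R/\sigma)\le e^{-5R^2}\bar\Phi(5\sigma R).$$
Hence $\mathbb P(|z|>R\mid y\ge y_0)\ge1/2$, and $\mathbb P(y\ge y_0)\ge e^{-C_1R^2}$ for a constant $C_1$.

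Choose $R^2=\log(m/K)/(2C_1)$ and $k'=\lceil C_2K/R^2\rceil$, with $C_2$ large. For $m\ge CK$ we have $R\ge1$. Also $k'\to\infty$, by (3) and $m\le n$.

The first half of the sample contains on average at least $\sqrt{Km}/3\ge2k'$ values above $y_0$. With high probability it contains at least $k'$ of them. Let $J$ index the first $k'$. With high probability, at least a quarter of these have $|z_l|>R$.

For each of the $2^{k'}$ sign patterns, project $\sum_{l\in J}\pm a_l$ and normalize. By (19) and (21), the true pattern gives error $O(\sqrt{K/k'}/R)=O(C_2^{-1/2})$.

Form $\Psi$ from the second half of the sample, and return the candidate $u$ maximizing $u^\top\Psi u$. There are $e^{O(K)}$ candidates. So (20) estimates every $\kappa\langle u,x^*\rangle^2$ to any prescribed constant accuracy once $m\ge CK$. The returned vector is then within $\delta$ of $\pm x^*$.

**Part (c).** Use the first $m_1=\lfloor(1+\eta)m_*\rfloor$ samples. Choose $\theta\in(0,1/3)$ with $(1+\eta)(1-3\theta)>1$. For a small constant $\epsilon$, take an $\epsilon$-net of the $s$-sparse unit vectors, of size at most $\exp((1+o(1))s\log(n/s))$. Let $x^0$ maximize over this net
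$$\mathcal L(u)=\sum_{l\le m_1}\log\frac{f(y_l\mid\langle a_l,u\rangle)}{f(y_l)},$$
where $f$ denotes the conditional or marginal output density. This is the least-squares estimator on the net.

By the law of large numbers, $\mathcal L(x^*)/m_1\to I$ in probability. Replacing $x^*$ by its nearest net point changes each summand by a variable with mean $O(\epsilon^2)$ and bounded variance. So for small $\epsilon$, we have $\mathcal L(x^0)\ge(1-\theta)m_1I$ with high probability.

If $u\perp x^*$, then $\mathbb Ee^{\mathcal L(u)}=1$, so $u$ reaches this value with probability at most $e^{-(1-\theta)m_1I}$. For $r=\langle u,x^*\rangle$, let $M_r$ be the density of an $r$-correlated standard Gaussian pair relative to an independent pair. Hölder's inequality gives
$$\mathbb P\big(\mathcal L(u)\ge(1-\theta)m_1I\big)\le e^{-(1-\theta)^2m_1I}\,\|M_r\|_{1/\theta}^{m_1}.$$
As $r\to0$, $\|M_r\|_{1/\theta}\to1$. So there is a constant $r_1>0$ such that this probability is at most $e^{-(1-3\theta)m_1I}$ whenever $|r|\le r_1$.

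A union bound over the net shows that $|\langle x^0,x^*\rangle|>r_1$ with high probability. No call has been made so far. Part (a), applied to the remaining samples with $r_1$ in place of $r_0$, completes the proof. ∎
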